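# Approximately Counting the Sets of a Monotone Theory by Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone criterion on the subsets of $n$ attributes, such as being frequent in a 0/1 relation, defines a theory whose size is #P-hard to compute. We give a randomized algorithm that, for any such criterion, estimates this size within a factor $1\pm\varepsilon$ using $O(1.0873^n\varepsilon^{-2})$ evaluations of the criterion and polynomial space. It also draws almost uniform samples from the theory. The best general bound known to us had base $\sqrt2$. For fixed accuracy, the number of evaluations is optimal up to a factor polynomial in $n$, for every $n$ and every bound on the size of the theory. If the criterion is given as a circuit, the base cannot be lowered to $1.0871$ unless the randomized Strong Exponential Time Hypothesis fails. A variant approximately counts the independent sets of an $n$-vertex graph, and the solutions of an $n$-variable 2-CNF formula, in time $O(1.0505^n\varepsilon^{-2})$. The previous bases were $1.1869$ and $1.2373$.

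## 1 Introduction

Many data mining tasks ask for all sets of attributes that satisfy a monotone criterion. Frequent sets and complements of keys are two examples. The level-wise algorithm [1] visits every member of such a theory, so whether it will finish depends on a number that the user does not know in advance: the size of the theory.

Gunopulos, Mannila and Saluja [11] proposed to avoid the enumeration by walking at random towards the most specific sentences. They proved that counting frequent sets is #P-hard. They ended with the suggestion that a random search could be used to choose the frequency threshold before the level-wise algorithm is started. This leads to a basic question. How much of a theory must a randomized algorithm see in order to tell how large it is, or to produce a typical member?

Boley and Grosskreutz [5] showed that the number of frequent sets is also hard to approximate. They gave a Markov chain estimator that needs exponential time in general. The best general bound we know of comes from enumerating up to $2^{n/2}$ members and, if there are more, sampling from all $2^n$ sets; see Thurley [20] and Clinch, Gaspers, Mackenzie and Wang [7]. For arbitrary search trees this square root is essentially optimal [19].

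Smaller bases have been obtained for particular problems. For independent sets in graphs, Goldberg, Lapinskas and Richerby [10] reached $1.2041$. Clinch et al. [7] improved this to $1.1869$, and obtained $1.2373$ for #2-SAT. Bipartite graphs admit a subexponential algorithm [15].

In this paper we answer the question, up to polynomial factors, for all theories whose sentences are sets.

- The worst-case number of evaluations needed for fixed accuracy is $c^n$ up to polynomial factors, where $c=1.08726\ldots$ is the value of an explicit one-variable maximization. We also determine this number for every bound on the size of the theory, and when a set $X$ has weight $\lambda^{|X|}$ for a fixed rational $\lambda>0$ (Theorems 7 and 9).
- Access to a circuit for the criterion does not allow base $1.0871$, assuming the randomized Strong Exponential Time Hypothesis (Theorem 10).
- In contrast, estimating the number of *most specific* sentences takes $2^{n-o(n)}$ evaluations (Theorem 11).
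- For independent sets and 2-CNF formulas, base $1.0505$ suffices (Theorem 14 and Corollary 15).

The method is as follows. We choose a random set of a suitable size and grow a random tree of specializations from it, in place of a single random path. Two facts control the variance. The expected size of the tree can only decrease when its root is specialized. And by an entropy form of the Kruskal–Katona theorem, a large theory cannot be concentrated above a small number of roots. This gives an estimate within a polynomial factor, which a method of Sinclair and Jerrum [18] refines to any accuracy.

Several ingredients are known. Random paths and partial trees were used to estimate search trees by Knuth [14] and Purdom [17], and a related splitting method is due to Aldous and Vazirani [3]. Extending a random subset is the idea behind monotone local search [9], for which Esmer et al. [8] proved matching oracle bounds in the setting of optimization. The entropy proof of the Kruskal–Katona bound is due to Chao and Yu [6]. Liu and Yin [15] also combine coarse estimates with the Sinclair–Jerrum method.

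Section 2 defines the model, and Section 3 gives the general algorithm. Section 4 applies it to frequent sets and keys and proves the lower bounds. Section 5 treats graphs and 2-CNF formulas. Section 6 lists some open questions.

## 2 The size of a theory

We use the theory extraction model of [11], with the language $\mathcal L$ consisting of all subsets of $R=\{A_1,\dots,A_n\}$. For a database $\mathbf r$ and a criterion $q$, write
$$D=Th(\mathcal L,\mathbf r,q)=\{X\subseteq R\mid q(\mathbf r,X)\text{ is true}\}.$$
Our only assumption is monotonicity: every subset of a member of $D$ belongs to $D$. We call any such family a *theory*. A *query* asks whether $X\in D$, and counts as one step. One query detects the empty theory, so we assume $\emptyset\in D$. Let $D_i$ be the family of $i$-element members of $D$, and let $f_i=|D_i|$.

Fix a rational $\lambda>0$, and put $b=1+\lambda$ and $p=\lambda/b$. Hidden constants may depend on $\lambda$. The *weight* of $D$ is
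$$Z=Z(D)=\sum_{X\in D}\lambda^{|X|}.$$
The main case is $\lambda=1$, where $Z=|D|$. In general, $Z/b^n$ is the probability that $D$ contains a random set which includes each attribute independently with probability $p$.

**Problem 1** *Estimation: given $0<\varepsilon<1$, output a number that lies between $(1-\varepsilon)Z$ and $(1+\varepsilon)Z$ with probability at least $3/4$. Sampling: given $0<\delta<1$, output a set whose distribution is within total variation distance $\delta$ of the distribution $\lambda^{|X|}/Z$ on $D$.*

We now define the function that turns out to be the complexity of this problem. For an integer $0\le d\le n$, let $j_d$ be the least $j\ge0$ such that
$$(n+1)\binom nj\lambda^j\ge b^d. \tag{1}$$
For $z\ge1$, set
$$\tau_d=\frac{b^d}{\sum_{i\le j_d}\binom di\lambda^i}=\frac1{\Pr[\mathrm{Bin}(d,p)\le j_d]},\qquad T(n,z)=\max\{\tau_d\mid 0\le d\le n,\ b^d\le z\}.$$
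Informally, $\tau_d$ is the cost of finding the subsets of an unknown $d$-set when all sets with fewer than $j_d$ elements also belong to the theory. Note that $1\le\tau_d\le b^d$, so $T(n,z)\le z$.

Logarithms are binary, and $H$ is the binary entropy function. For $0\le\alpha\le p$ define
$$\kappa(\alpha)=\frac{H(\alpha)+\alpha\log\lambda}{\log b},\qquad g(\alpha)=H(\alpha)-\kappa(\alpha)H\!\left(\frac{\alpha}{\kappa(\alpha)}\right),\qquad c_\lambda=\max_\alpha 2^{g(\alpha)},$$
with $g(0)=0$. The function $\kappa$ is strictly concave and increases from $0$ to $1$. Hence $\alpha/\kappa(\alpha)<p$ for $0<\alpha<p$. For $\lambda=1$ we have $\kappa=H$, and numerical maximization gives $c_1=1.08726\ldots$, attained near $\alpha=0.126$.

We often use the standard bounds $2^{nH(j/n)}/(n+1)\le\binom nj\le2^{nH(j/n)}$.

**Lemma 2**

*(a) The number $j=j_d$ exists and is at most $d$. Moreover, $\binom nj\lambda^j\le b^{d+1}$ and $\binom nj/\binom dj\le b(n+1)\tau_d$.*

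*(b) $T(n,Cz)\le bC\,T(n,z)$ for every $C\ge1$.*

*(c) $T(n,z)\le b(n+1)^2c_\lambda^n$ for every $z$, and $T(n,b^n)=\Omega(c_\lambda^n)$.*

**Proof:** (a) Let $m$ be the index of a largest term of $b^d=\sum_i\binom di\lambda^i$. Then $m$ satisfies (1), so $j\le m\le d$. The terms are nondecreasing up to index $m$, whence $\binom dj\lambda^j\ge b^d/((n+1)\tau_d)$. If $j\ge1$, minimality gives $\binom nj\lambda^j\le n\lambda\binom n{j-1}\lambda^{j-1}\le b^{d+1}$. This bound is trivial if $j=0$. Dividing the two bounds finishes the proof of (a).

(b) Both $j_d$ and the denominator $\sum_{i\le j_d}\binom di\lambda^i$ are nondecreasing in $d$. Thus $\tau_d\le b\tau_{d-1}$. Apply this $\min(d,\lceil\log_bC\rceil)$ times.

(c) Let $j=j_d$ and $F(e)=\Pr[\mathrm{Bin}(e,p)\le j]$, so that $\tau_d=1/F(d)$. If $j>pn$, Markov's inequality gives $F(d)\ge1/(j+1)$. If $j=0$, then $\tau_d\le b^d\le n+1$.

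Otherwise put $\alpha=j/n$, $\kappa=\kappa(\alpha)$ and $e=\lceil n\kappa\rceil$. Then $j\le e\le n$, and (1) gives $b^d\le(n+1)b^e$. The function $F$ is nonincreasing and drops by a factor of at most $b$ in each step, so $F(d)\ge F(e)/(n+1)$. Since $xH(j/x)$ increases with $x$,
$$F(e)\ge\frac{\binom ej\lambda^j}{b^e}\ge\frac{2^{n\kappa H(\alpha/\kappa)}\lambda^j}{(n+1)b^{n\kappa+1}}=\frac{2^{-ng(\alpha)}}{b(n+1)}.$$
This proves the upper bound.

For the lower bound we may assume $c_\lambda>1$. As $g(0)=g(p)=0$, the maximum is attained at some $0<\alpha<p$. Take $j=\lfloor\alpha n\rfloor$ and $d=\lfloor n\kappa(j/n)\rfloor=n\kappa(\alpha)+O(1)$. Then (1) holds, so $j_d\le j$. For large $n$ we have $j<pd$, and the Chernoff bound gives
$$1/\tau_d\le 2^{dH(j/d)}\lambda^jb^{-d}=O(2^{-ng(\alpha)}).\qquad\square$$

## 3 A randomized algorithm for estimating the size of $Th(\mathcal L,\mathbf r,q)$

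The random walk of [11] follows one immediate specialization of the current sentence. Our basic procedure decides separately for each specialization whether to follow it. It has nonnegative parameters $\theta_0,\dots,\theta_{n-1}$, and all its random choices are independent.

**Algorithm A_Random_Tree(Y)** Explore the theory above a set $Y\in D$.

1. Visit $Y$.
2. For each $A\in R\setminus Y$ such that $Y\cup\{A\}\in D$:
   (a) Round $\theta_{|Y|}$ up or down at random to an integer $\xi$ with mean $\theta_{|Y|}$.
   (b) Call *A_Random_Tree*$(Y\cup\{A\})$ $\xi$ times.

A set may be visited several times, and we count all visits. Each visit makes at most $n$ queries. Only the current branch of the recursion is stored.

**Lemma 3** *Let $\theta_i=\lambda/(i+1)$. Let $V_Y$ be the number of visits made by A_Random_Tree(Y), and let $a(Y)=\mathrm E[V_Y]$. Then*
$$a(Y)=\sum_{X\in D,\ X\supseteq Y}\lambda^{|X|-|Y|}\Big/\binom{|X|}{|Y|}\qquad\text{and}\qquad \mathrm E[V_Y^2]\le(n+1)\,a(Y)^2 .$$

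**Proof:** Let $|Y|=i$, and let $X\supseteq Y$ be a member of $D_k$. All $(k-i)!$ ways of adding the elements of $X\setminus Y$ one at a time stay inside $D$. Each is followed $\theta_i\cdots\theta_{k-1}=\lambda^{k-i}i!/k!$ times in expectation. This gives the formula for $a(Y)$.

Next, whenever $A\notin Y$ and $Y\cup\{A\}\in D$, we have
$$a(Y\cup\{A\})\le a(Y). \tag{2}$$
Indeed, $X\mapsto X\setminus\{A\}$ maps the members of $D$ above $Y\cup\{A\}$ injectively to members of $D$ above $Y$. It replaces the term $\lambda^{k-i-1}/\binom k{i+1}$ by $\lambda^{k-i-1}/\binom{k-1}i$, which is at least as large.

We prove $\mathrm E[V_Y^2]\le(n-i+1)a(Y)^2$ by downward induction on $i$. If $Y$ is maximal in $D$, then $V_Y=1$. Otherwise let $Y'$ range over its immediate specializations in $D$, so that $a(Y)=1+\theta_i\sum_{Y'}a(Y')$. Since $\mathrm{Var}\,\xi\le\theta_i$,
$$\mathrm{Var}\,V_Y=\sum_{Y'}\big(\theta_i\,\mathrm{Var}\,V_{Y'}+a(Y')^2\,\mathrm{Var}\,\xi\big)\le\theta_i\sum_{Y'}\mathrm E[V_{Y'}^2]\le(n-i)\,\theta_i\sum_{Y'}a(Y')^2.$$
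By (2), the last expression is at most $(n-i)a(Y)^2$. □

So the only serious source of variance is the choice of the root. We control it with the following lemma. Part (a) is the entropy form of Lovász's version of the Kruskal–Katona theorem, and we include the argument of Chao and Yu [6]. We write $\mathrm{Ent}$ for Shannon entropy.

**Lemma 4** *Let $\mathcal F$ be a nonempty family of $k$-subsets of $R$. For $0\le i\le k$, let $Y_i$ be a uniform $i$-subset of a uniform member of $\mathcal F$, and let $h_i=\mathrm{Ent}(Y_i)$.*

*(a) The sequence $h_i$ is concave. If $|\mathcal F|\ge\binom dk$ for an integer $d\ge0$, then $2^{h_i}\ge\binom di$ for all $i\le k$.*

*(b) If $\mathcal A$ is a family of at most $2^{h_i}/4$ sets, then $\Pr[Y_i\notin\mathcal A]\ge1/n$.*

**Proof:** (a) Let $(x_1,\dots,x_k)$ be a uniform ordering of a uniform member of $\mathcal F$. Define $s_l$ by $\log s_l=\mathrm{Ent}(x_l\mid x_1,\dots,x_{l-1})$. Then $s_1\cdots s_i=i!\,2^{h_i}$.

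For $l<k$, use an independent coin to set $y=x_l$ with probability $u=1/(s_{l+1}+1)$, and $y=x_{l+1}$ otherwise. Given $x_1,\dots,x_{l-1}$, the variables $y$ and $x_l$ have the same distribution. Given $x_l$ as well, $y$ reveals the coin. Therefore
$$\log s_l\ge\mathrm{Ent}(y\mid x_1,\dots,x_l)=H(u)+(1-u)\log s_{l+1}=\log(s_{l+1}+1).$$
Thus $s_l+l$ is nonincreasing. In particular the increments $h_l-h_{l-1}=\log(s_l/l)$ decrease, which is concavity.

Replacing $d$ by $\max(d,k)$, we may assume $d\ge k$. The case $i=0$ is trivial. If $s_i\ge d-i+1$, then $s_l\ge d-l+1$ for all $l\le i$, and the claim follows. Otherwise $s_l<d-l+1$ for all $l>i$. The claim then follows by dividing $s_1\cdots s_k=k!\,|\mathcal F|\ge d(d-1)\cdots(d-k+1)$ by $s_{i+1}\cdots s_k$.

(b) We may assume that $\mathcal A$ is nonempty. Conditioning on whether $Y_i\in\mathcal A$ gives $h_i\le1+\log|\mathcal A|+n\Pr[Y_i\notin\mathcal A]$. Now use $\log|\mathcal A|\le h_i-2$. □

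We can now compare the weight of a theory with a guess $b^d$.

**Algorithm Size_Test(d)** Given $0\le d\le n$, decide whether $Z$ is much larger or much smaller than $b^d$.

1. Set $j=j_d$, $\theta_i=\lambda/(i+1)$, and $M=\lceil64n(n+1)^2\binom nj/\binom dj\rceil$.
2. Repeat $M$ times: choose a uniform $j$-subset $Y$ of $R$, and if $Y\in D$, run *A_Random_Tree(Y)*.
3. As soon as the total number of visits reaches $M/(2bn)$, stop and answer "large". If this never happens, answer "small".

**Lemma 5** *Size_Test(d) takes $n^{O(1)}\tau_d$ steps and polynomial space. If $Z\ge(n+1)b^d$, it answers "large" with probability at least $3/4$. If $Z\le b^d/(8bn(n+1))$, it answers "small" with probability at least $3/4$.*

**Proof:** The time bound follows from the stopping rule and Lemma 2(a). For correctness we may imagine that all $M$ trials are completed. Let $V$ be the number of visits in one trial. Put $w=\binom nj\lambda^j$, so that $b^d/(n+1)\le w\le b^{d+1}$. By Lemma 3,
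$$\sum_{Y\in D_j}\lambda^ja(Y)=\sum_{X\in D,\ |X|\ge j}\lambda^{|X|}\le Z. \tag{3}$$
Hence $\mathrm E[V]\le Z/w\le(n+1)Z/b^d$. The claim for small $Z$ follows from Markov's inequality.

Suppose $Z\ge(n+1)b^d$. Choose $k$ with $f_k\lambda^k\ge Z/(n+1)\ge b^d$. Then $k$ satisfies (1), so $k\ge j$. Also $f_k\ge b^d/\lambda^k\ge\binom dk$.

Call $Y\in D_j$ *heavy* if $\lambda^ja(Y)>4Z/\binom dj$, and *light* otherwise. By (3) there are at most $\binom dj/4$ heavy sets. Lemma 4, applied to $\mathcal F=D_k$, shows that $Y_j$ is light with probability at least $1/n$. Keeping only the terms with $|X|=k$ in the formula for $a(Y)$, we obtain
$$\sum_{Y\text{ light}}\lambda^ja(Y)\ge f_k\lambda^k\Pr[Y_j\text{ is light}]\ge\frac Z{n(n+1)}.$$

Let $U=V$ if the chosen set is a light member of $D_j$, and let $U=0$ otherwise. Then
$$\mathrm E[U]\ge\frac Z{n(n+1)w}\ge\frac1{bn}.$$
By Lemma 3 and the definition of a light set,
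$$\frac{\mathrm E[U^2]}{\mathrm E[U]^2}\le\frac{4(n+1)Z}{\lambda^j\binom dj\,\mathrm E[U]}\le4n(n+1)^2\frac{\binom nj}{\binom dj}\le\frac M{16}.$$
By Chebyshev's inequality, $M$ independent copies of $U$ sum to at least $M\,\mathrm E[U]/2\ge M/(2bn)$ with probability at least $3/4$. Since $V\ge U$, the answer is then "large". □

It remains to improve the accuracy. For $0\le t\le n$ and $Y\in D$ with $Y\subseteq\{A_1,\dots,A_t\}$, define the *residual theory*
$$D_{t,Y}=\{X\subseteq\{A_{t+1},\dots,A_n\}\mid X\cup Y\in D\}.$$
We regard it as a theory over the same set $R$. It is contained in $D$, and a query to it costs at most one query to $D$.

A *test with gap $P$* takes a theory $D'$ and an integer $0\le d\le n$. With probability at least $3/4$, it answers "large" if $Z(D')\ge Pb^d$, and "small" if $Z(D')\le b^d/P$. The next lemma is the reduction of [13, 18] in the form we need.

**Lemma 6** *Suppose that a test with gap $P$, where $1\le P\le n^{O(1)}$, is available for all residual theories of $D$. Then sampling takes $(n\log(2/\delta))^{O(1)}$ tests and other steps, and estimation takes $n^{O(1)}\varepsilon^{-2}$ tests and other steps. The additional space is polynomial in $n$ and, for sampling, in $\log(2/\delta)$. Within the stated error probabilities, we may also require that every test is called with $b^d\le bP\,Z(D)$.*

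**Proof:** Given a residual theory $D'$, test $d=0,1,\dots,n$ in turn, amplifying each answer by majority vote. Stop at the first answer "small", or at $d=n$. If no test errs, then $b^d$ is within a factor $K=bP$ of $Z(D')$. In that case every value tested satisfies $b^d\le KZ(D')\le KZ(D)$.

The pairs $v=(t,Y)$ form a binary tree of depth $n$, whose leaves correspond to the members of $D$. Put $z_v=\lambda^{|Y|}Z(D_{t,Y})$. At an inner node, $z_v$ is the sum of the values at the children. Suppose that we have estimates $e_v$ within a factor $K$ of $z_v$, exact at the leaves. Give the edge from $v$ to its parent the weight $e_v$, and consider the lazy weighted random walk on the tree.

The weighted degrees sum to at most $2nKZ$. The stationary distribution therefore gives probability at least $1/(2nK^2)$ to the root and at least $1/(2nK)$ to the set of leaves. On the leaves it is proportional to $\lambda^{|Y|}$.

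Consider a set of nodes that does not contain the root. A connected component of this set with top node $v$ has total weighted degree at most $2nKz_v\le2nK^2e_v$, and the edge above $v$ leaves the set. One side of every cut avoids the root, so the walk has conductance $\Phi\ge1/(4nK^2)$.

By the conductance bound [18], a lazy reversible walk started at a state of stationary probability $\pi$ is within distance $\pi^{-1/2}(1-\Phi^2/2)^s$ of stationarity after $s$ steps. We run the walk from the root for $(n\log(2/\delta))^{O(1)}$ steps, and repeat up to $O(nK\log(2/\delta))$ times until it ends at a leaf. This gives a sample with error at most $\delta/2$.

Each $e_v$ is computed when it is first needed, and is stored until the sample is finished. We amplify so that all tests performed are correct with probability at least $1-\delta/2$. For the analysis, draw all estimates in advance and replace the incorrect ones by $z_v$. The actual run agrees with this ideal run unless it examines an incorrect estimate. This proves the claim on sampling.

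For estimation, use exhaustive search if $\varepsilon<2^{-n}$. Otherwise write
$$\frac1Z=\prod_{t=1}^n\frac{Z(D_{t,\emptyset})}{Z(D_{t-1,\emptyset})}.$$
The $t$-th factor is the probability that a sample from $D_{t-1,\emptyset}$ omits $A_t$. By monotonicity it is at least $1/b$. So $O(n^2\varepsilon^{-2}\log(2n))$ exact samples per factor give all factors with relative error at most $\varepsilon/(4n)$, except with probability $1/8$. Using the sampler with $\delta=\varepsilon^2/n^{O(1)}$ adds at most $1/8$ to the failure probability, and here $\log(1/\delta)=O(n)$. □

**Theorem 7** *Fix a rational $\lambda>0$. There is a randomized algorithm that, for every theory on $n$ attributes and with probability at least $3/4$, outputs an estimate of $Z$ within a factor $1\pm\varepsilon$ after at most*
$$n^{O(1)}\,\varepsilon^{-2}\,T(n,Z)$$
*steps. It always stops within $n^{O(1)}\varepsilon^{-2}c_\lambda^n$ steps, and it uses polynomial space. For sampling, the same bounds hold with $(\log(2/\delta))^{O(1)}$ in place of $\varepsilon^{-2}$, the first with probability at least $1-\delta$.*

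**Proof:** By Lemma 5, *Size_Test* has gap $P=8bn(n+1)$. Apply Lemma 6. A test with $b^d\le bPZ$ costs $n^{O(1)}T(n,bPZ)$, which is $n^{O(1)}T(n,Z)$ by Lemma 2(b). Every test costs at most $n^{O(1)}c_\lambda^n$ by Lemma 2(c). □

## 4 Counting frequent sets and keys

A set of attributes is *$\sigma$-frequent* in a 0/1 relation if at least a fraction $\sigma$ of the rows have a 1 in all its columns. It is a *key* of a relation if no two rows agree on it. The frequent sets form a theory, and so do the complements of the keys. In both cases a query can be answered in polynomial time.

**Corollary 8** *For a relation $\mathbf r$ with $n$ attributes, the number of keys can be estimated within a factor $1\pm\varepsilon$ in randomized time $1.0873^n\varepsilon^{-2}|\mathbf r|^{O(1)}$ and polynomial space. The same holds for the number of $\sigma$-frequent sets of a 0/1 relation.*

A binary search on $\sigma$ then finds a threshold that approximately fits a given budget for the level-wise algorithm. The same base applies to any family of subsets of an $n$-element set that is closed under subsets or under supersets and has a polynomial-time membership test. Examples are the transversals of a hypergraph and the dominating sets and feedback vertex sets of a graph.

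We now show that the algorithm is optimal up to polynomial factors.

**Theorem 9** *Let $z\ge1$. Suppose that a randomized algorithm makes at most $Q$ queries and solves the estimation problem with $\varepsilon=1/4$ for all theories on $n$ attributes with $Z\le z$. Then*
$$Q+1=\Omega(T(n,z)/n).$$
*In particular, $\Omega(c_\lambda^n/n)$ queries are needed in the worst case. The same holds for sampling with $\delta=1/4$. Both bounds remain valid for frequent sets when a query returns the exact frequency, provided that the number of rows is unrestricted.*

**Proof:** Choose $d$ with $b^d\le z$ and $\tau_d=T(n,z)$. Put $s=\lceil\log_b3\rceil$. If $d<2s$ or $j_{d-2s}=0$, then $\tau_d\le b^d=O(n)$ and there is nothing to prove. So let $j=j_{d-2s}\ge1$. For a uniform $(d-s)$-subset $S$ of $R$, define
$$D^0=\{X\mid |X|<j\},\qquad D^S=D^0\cup\{X\mid X\subseteq S\}.$$
By the minimality of $j$ we have $Z(D^0)\le b^{d-2s}$. Hence
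$$3Z(D^0)\le b^{d-s}\le Z(D^S)\le b^{d-2s}+b^{d-s}\le z.$$
Since $j\le j_d$, a fixed set lies in $D^S\setminus D^0$ with probability at most
$$\beta=\frac{\binom{d-s}j\lambda^j}{\binom nj\lambda^j}\le\frac{b^d/\tau_d}{b^{d-2s}/(n+1)}=\frac{b^{2s}(n+1)}{\tau_d}.$$

Fix the random choices of the algorithm. Its run on $D^0$ does not depend on $S$. Its run on $D^S$ is the same, unless one of the queries made on $D^0$ lies in $D^S\setminus D^0$. The acceptable estimates for the two theories are disjoint, so $Q\beta\ge1/2$.

On $D^S$, a sampler must output a member of $D^S\setminus D^0$ with probability at least $2/3-1/4$. Treating its output as one more query gives $(Q+1)\beta\ge5/12$. The worst-case bounds follow from Lemma 2(c).

For the last claim, identify a row with the set of its 1's. Let $\mathbf r^0$ contain each member of $D^0$ exactly $2^n$ times. Obtain $\mathbf r^S$ by changing the multiplicity of each row $Y$ by
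$$\Delta(Y)=\sum_{X\in D^S\setminus D^0,\ X\supseteq Y}(-1)^{|X\setminus Y|}.$$
For $|Y|\ge j$, this is $1$ if $Y=S$ and $0$ otherwise. For $|Y|<j$, its absolute value is at most $2^n$. So no multiplicity becomes negative. By Möbius inversion, the number of rows containing $X$ increases by one for $X\in D^S\setminus D^0$, and is unchanged for all other $X$, including $X=\emptyset$. With a threshold of one row, the two relations have the theories $D^0$ and $D^S$, and the argument above applies. □

An algorithm that inspects the definition of the criterion is not subject to Theorem 9. The next result shows that, for general criteria, it can still gain very little. We take $\lambda=1$ for the rest of the paper.

**Theorem 10** *Suppose that a randomized algorithm solves the estimation problem with $\varepsilon=1/4$ in time $1.0871^ns^{O(1)}$, when given a circuit of size $s$ with $n$ inputs that is promised to accept a theory. Then, for some $\eta>0$, satisfiability of circuits with $v$ inputs and size $s$ can be decided with bounded error in time $2^{(1-\eta)v}s^{O(1)}$. In particular, the randomized form of the Strong Exponential Time Hypothesis [12] fails.*

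**Proof:** Let $C$ be a circuit with $v$ inputs, where $v$ is large. Put
$$n=\lceil v/0.1205\rceil,\qquad m=\lceil0.132\,n\rceil,\qquad j=\lceil0.13202\,n\rceil.$$
We use the numerical inequalities
$$H(0.13202)<0.56297,\qquad 1-H(0.563)<0.01149,\qquad \log1.0871<0.12049.$$
Choose independent uniform affine maps $\ell_1,\dots,\ell_n:\mathbb F_2^m\to\mathbb F_2$ and $\phi:\mathbb F_2^m\to\mathbb F_2^v$. For $y\in\mathbb F_2^m$ let $S_y=\{A_i\mid\ell_i(y)=0\}$. Define the theory
$$D=\{X\mid|X|<j\}\ \cup\ \{X\mid X\subseteq S_y\text{ for some }y\text{ with }C(\phi(y))=1\}.$$

If $C$ is unsatisfiable, then $|D|\le2^{nH(0.13202)}\le2^{0.56297n}$.

Suppose that $C(x)=1$ for some $x$. The events "$\phi(y)=x$ and $|S_y|\ge0.563n$", for $y\in\mathbb F_2^m$, are pairwise independent. The expected number of them that occur is at least
$$2^{m-v-(1-H(0.563))n-O(\log n)}\ge2^{0.00001n-O(\log n)}.$$
By Chebyshev's inequality, one of them occurs with probability $1-o(1)$. In that case $|D|\ge2^{0.563n}$. So an estimate of $|D|$ separates the two cases.

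We still need a small circuit for $D$. Let $L=10^5$. For a fixed $j$-set $X$, consider the common kernel of the linear parts of the $\ell_i$ with $A_i\in X$. The expected number of linearly independent $L$-tuples in this kernel is at most $2^{(m-j)L}\le2^{-2n+L}$. Hence, with probability $1-o(1)$, the kernel has dimension less than $L$ for every $j$-set $X$.

In that event, for each $X$ with $|X|\ge j$ there are at most $2^L$ vectors $y$ with $X\subseteq S_y$. Gaussian elimination finds them, and we evaluate $C(\phi(y))$ for each. This gives a circuit for $D$ that can be built in polynomial time. We run the assumed algorithm on it, cutting the run off at its time bound. Finally, $1.0871^n=O(2^{(0.12049/0.1205)v})$. □

These results concern all the sentences of a theory. No similar saving is possible for the family $MTh$ of its maximal members.

**Theorem 11** *A randomized algorithm that estimates $|MTh|$ within a factor $1\pm1/4$, with probability at least $3/4$ for every theory on $n$ attributes, needs $2^{n-O(\sqrt n\log n)}$ queries.*

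**Proof:** Let $m=\lfloor\sqrt n\rfloor$. Take $t=\lfloor n/(2m)\rfloor$ disjoint blocks of $2m$ attributes. Let $D^0$ consist of the subsets of their union that meet some block in fewer than $m$ elements. This theory has at most $K=t\,4^m$ maximal members.

There are $W=\binom{2m}m^t$ subsets of the union that meet every block in exactly $m$ elements. All their proper subsets lie in $D^0$. Adding $3K$ of them, chosen uniformly, gives a theory with at least $3K$ maximal members. A fixed query distinguishes it from $D^0$ with probability at most $3K/W$. As in Theorem 9, at least $W/(6K)=2^{n-O(\sqrt n\log n)}$ queries are needed. □

## 5 Counting independent sets in graphs

In the hard instances of Theorem 9, all sets up to a certain size belong to the theory. When membership is decided by pairs of attributes, the lower levels are thinner, and we can do better. In this section $D$ is the family of independent sets of a graph whose vertex set is contained in $R$. Every residual theory is again of this form. Let
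$$\gamma=(343/243)^{1/7}=1.05047\ldots$$

We first bound the lower levels of $D$ in terms of its size. The proof moves weight between adjacent vertices, as in Motzkin and Straus [16].

**Lemma 12** *For $0\le\mu\le1$ we have $\sum_i f_i\mu^i\le\gamma^n|D|^{\log(1+\mu)}$.*

**Proof:** Put $\rho=\log(1+\mu)$, so that $\mu\le\rho\le1$. We first show that for every integer $w\ge1$,
$$\psi(w):=\ln(1+w\mu)-\rho\ln(1+w)\le w\ln\gamma. \tag{4}$$
Here $\ln\gamma=0.049238\ldots$, and $\psi(1)=0$.

For $w\ge2$ let $L=\log(1+w)$. Then $\psi(w)=\ln(1+w\mu)-L\ln(1+\mu)$, which is largest at $\mu=(w-L)/(w(L-1))$. Substitution gives the following rounded values.

| $w$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\max_\mu\psi(w)/w$ | .0275 | .0393 | .0449 | .0476 | .0489 | $\ln\gamma$ | .0491 | .0487 | .0482 |

For real $w\ge10$, put $u=\sqrt{1+w}$. Using $\rho\ge\mu$ and then maximizing over $\mu$, we get
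$$\psi'(w)\le\frac{w\mu(1-\mu)}{(1+w\mu)(1+w)}\le\frac{u-1}{(u+1)u^2}<0.049.$$
This proves (4).

Now give the vertices positive integer weights $w_v$ with sum $W$, and let $I(\mu)=\sum_X\prod_{v\in X}\mu w_v$, where $X$ ranges over the independent sets. We prove $I(\mu)\le\gamma^WI(1)^\rho$ by induction on the number of vertices. Unit weights then give the lemma.

If there are no edges, both sides are products over the vertices, and (4) applies. Otherwise let $v,v'$ be adjacent. No independent set contains both, so the pair $(I(\mu),I(1))$ is an affine function of $(w_v,w_{v'})$. It is therefore a convex combination of the two pairs obtained by deleting one of $v,v'$ and giving its weight to the other. By induction, both pairs lie in $\{(x,y)\mid y\ge0,\ x\le\gamma^Wy^\rho\}$. This set is convex, because $0\le\rho\le1$. □

Fix $0\le d\le n$, and put $B_i=\binom d{\min(i,\lfloor d/2\rfloor)}$. Lemma 12 implies that
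$$|D|\le2^d\quad\Longrightarrow\quad f_i\le(n+1)\gamma^nB_i\ \text{ for all }i. \tag{5}$$
Indeed, for $1\le i\le d/2$ take $\mu=i/(d-i)$, which gives $f_i\le\gamma^n(1+\mu)^d\mu^{-i}=\gamma^n2^{dH(i/d)}$. For $i>d/2$ use $f_i\le2^d\le(n+1)B_i$. The case $i=0$ is trivial.

To profit from (5) we grow the random tree from the empty set. We must then control all levels at once, which needs a stronger form of Lemma 4(b). We obtain it by the blowing-up method [2]. Let $t=\lceil2n^{2/3}\rceil$ and $\Lambda=4(n+1)^{2t}=2^{o(n)}$.

**Lemma 13** *Let $n$ be sufficiently large. In the setting of Lemma 4, suppose that $|\mathcal F|\ge4(n+1)2^d$. If $i\le k$ and $\mathcal A$ is a family of at most $B_i/\Lambda$ sets of size $i$, then $\Pr[Y_i\in\mathcal A]\le1/(2(n+1))$.*

**Proof:** Suppose not. Let $\mathcal F'$ consist of those $X\in\mathcal F$ for which at least a fraction $1/(4(n+1))$ of the $i$-subsets of $X$ lie in $\mathcal A$. By averaging, $|\mathcal F'|\ge|\mathcal F|/(4(n+1))\ge2^d$.

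Define $Y'_l$ and $h'_l$ from $\mathcal F'$ as in Lemma 4. We claim that $2^{h'_i}\ge B_i$. For $i\le d/2$ this is Lemma 4(a). For larger $i$ it follows by concavity from the bound at $\lfloor d/2\rfloor$ and from $h'_k\ge d$.

For an $i$-set $Y$ let $\mathrm{dist}(Y)=\min_{Y^*\in\mathcal A}|Y\setminus Y^*|$. At most $|\mathcal A|(n+1)^{2t}\le B_i/4$ sets $Y$ have $\mathrm{dist}(Y)\le t$. Lemma 4(b) therefore gives
$$\Pr[\mathrm{dist}(Y'_i)>t]\ge1/n. \tag{6}$$

Fix $X\in\mathcal F'$, and draw a uniform $i$-subset $Y$ of $X$ one element at a time. Exchanging one element changes $\mathrm{dist}(Y)$ by at most one, so the corresponding Doob martingale has increments bounded by one. By Azuma's inequality, a deviation of $n^{2/3}$ from the mean in a given direction has probability at most $e^{-n^{1/3}/2}$.

Since $\mathrm{dist}(Y)=0$ with probability at least $1/(4(n+1))$, the mean is less than $n^{2/3}$. Thus $\Pr[\mathrm{dist}(Y)>t]\le e^{-n^{1/3}/2}<1/n$ for every $X\in\mathcal F'$. This contradicts (6). □

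**Algorithm Graph_Test(d)** Decide whether $|D|$ is much larger than $2^d$.

1. Set $\theta_i=1/\max(d-i,\,i+1)$ and $M=32(n+1)\Lambda$.
2. Run *A_Random_Tree*$(\emptyset)$ $M$ times. At each visit to a set $X$, add $B_{|X|}$ to a score.
3. Stop and answer "large" as soon as the score reaches $8M2^d$ or the number of visits reaches $8M(n+1)^2\gamma^n$. If neither happens, answer "small".

**Theorem 14** *The number of independent sets of any $n$-vertex graph can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in polynomial space and time*
$$\gamma^n2^{o(n)}\varepsilon^{-2}=O(1.0505^n\varepsilon^{-2}).$$
*An independent set within total variation distance $\delta$ of uniform can be drawn in time $O(1.0505^n)\cdot(\log(2/\delta))^{O(1)}$.*

**Proof:** We may assume that $n$ is large. *Graph_Test* always stops within $\gamma^n2^{o(n)}$ steps and uses polynomial space. By Lemma 6, it suffices to show that it has gap $4(n+1)^2$. We again imagine that all $M$ runs are completed.

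We have $\theta_0\cdots\theta_{i-1}=1/(i!\,B_i)$. So one run visits each member of $D_i$ exactly $1/B_i$ times in expectation. Its expected score is $|D|$, and its expected number of visits is $\sum_if_i/B_i$. If $|D|\le2^d$, then by (5) and Markov's inequality each of the two limits is reached with probability at most $1/8$. The answer is then "small" with probability at least $3/4$.

Suppose $|D|\ge4(n+1)^22^d$. Choose $k$ with $f_k\ge4(n+1)2^d$. A *chain* is a sequence $\emptyset=X_0\subset X_1\subset\dots\subset X_k$ with $X_i\in D_i$. There are $k!f_k$ chains. For $Y\in D_i$, let $\nu(Y)$ be the fraction of chains that pass through $Y$. This is the distribution of $Y_i$ for $\mathcal F=D_k$.

Call a chain *good* if $\nu(X_i)\le\Lambda/B_i$ for all $i$. At most $B_i/\Lambda$ sets violate this condition at level $i$. By Lemma 13 and a union bound over the levels, at least half of the chains are good.

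Since every $\theta_i$ is at most 1, a run follows each chain at most once. Let $U$ be the number of good chains followed in one run. Then $\mathrm E[U]\ge f_k/(2B_k)$. A visit to $Y\in D_i$ leads, in expectation, to
$$|\{X\in D_k\mid X\supseteq Y\}|\cdot(k-i)!\,\frac{i!\,B_i}{k!\,B_k}=\frac{f_k\,\nu(Y)B_i}{B_k}$$
visits at level $k$. If $Y$ lies on a good chain, this is at most $\Lambda f_k/B_k$.

Condition on a particular good chain being followed, and classify all followed chains by the length of their common initial segment with it. The random choices off the given chain are unaffected by the conditioning. So each of the $k+1$ classes has expected size at most $\Lambda f_k/B_k$. Hence
$$\mathrm E[U^2]\le(n+1)\Lambda\frac{f_k}{B_k}\,\mathrm E[U]\le2(n+1)\Lambda\,\mathrm E[U]^2=\frac M{16}\,\mathrm E[U]^2.$$
By Chebyshev's inequality, with probability at least $3/4$ the total score is at least $B_kM\,\mathrm E[U]/2\ge Mf_k/4\ge8M2^d$. The answer is then "large". □

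The solutions of a 2-CNF formula need not form a theory. However, a standard correspondence from the theory of median graphs [4] turns them into one without adding variables.

**Corollary 15** *After polynomial-time preprocessing, the bounds of Theorem 14 hold for counting the solutions of a 2-CNF formula with $n$ variables, and for sampling them if the formula is satisfiable.*

**Proof:** If there is no solution, output 0. Otherwise find one, and complement variables so that it is the all-false assignment. Every clause now has a negative literal. Identify a solution with its set of true variables. Using 2-SAT tests, remove the variables that occur in no solution, and identify variables that agree in all solutions.

Write $x\le y$ if every solution containing $y$ contains $x$. This is a partial order. Let $G$ join two distinct variables if they are comparable or if no solution contains both. The order and the graph can be computed in polynomial time.

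A solution is the downward closure of its maximal elements, and these are independent in $G$. Conversely, let $J$ be independent in $G$, and let $X$ be its downward closure. Then $J$ is the set of maximal elements of $X$, and $X$ satisfies every clause $\neg y\vee x$. Any two elements of $X$, possibly equal, lie below elements of $J$ that occur in a common solution. So they occur in a common solution themselves, and $X$ satisfies every clause $\neg x\vee\neg y$.

Thus the solutions are in bijection with the independent sets of $G$, which has at most $n$ vertices. □

## 6 Discussion

For theories of sets we have determined, up to polynomial factors, how many evaluations of a monotone criterion are needed to estimate the size of the theory to fixed accuracy or to sample from it. Monotonicity alone lowers the base from $\sqrt2$ to less than $1.0873$. Our bounds are asymptotic. The polynomial factors from Lemma 6 and the factor $\Lambda$ in Section 5 are large, and we have not tested the algorithms on data.

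Several questions remain. For criteria given by circuits, there is a small gap between $1.0871$ and $c_1$. Theorem 9 uses relations with exponentially many rows, so an algorithm that reads a relation of polynomial size might count its frequent sets faster. We have no matching lower bound for graphs. Finally, the model of [11] includes languages such as episodes, whose sentences are not sets. Extending our analysis to them would require substitutes for inequality (2) and for Lemma 4.
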